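# Local Search for Polytrees with Submodular Local Scores Is PLS-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based polytree learning asks for a directed graph with an acyclic skeleton that maximizes a sum of local scores. For monotone submodular scores, the recent local-search algorithm `LS-PT` returns a 2-approximation. It needs roughly linearly many iterations in experiments, but its worst-case behavior was left open. We prove three lower bounds, all for monotone submodular scores and parent sets of size at most two. First, finding a local optimum of `LS-PT` by any method is PLS-complete. Second, from a suitable initial polytree on $n$ nodes, every pivot rule needs $2^{\Omega(n)}$ iterations, even if a step may change any fixed number of arcs. Third, both pivot rules used in the experiments can need $2^{\Omega(n)}$ iterations from the empty polytree, in expectation for the randomized rule. For parent sets of size one, in contrast, steepest ascent from the empty polytree stops within $n-1$ iterations.

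## 1 Introduction

A polytree is a Bayesian network whose underlying undirected graph is a forest. In score-based learning, each node rates its possible parent sets by a *local score*, and one seeks a polytree with the largest total score. This is NP-hard (Dasgupta, 1999). If parent sets have size at most $k$, a greedy algorithm gives a $(k+1)$-approximation (Harviainen et al., 2026).

Anonymous (2026) obtained the factor 2 for monotone submodular scores. Their algorithm `LS-PT` repeatedly gives one node a new parent set and deletes a cheapest set of arcs to restore acyclicity. One iteration takes polynomial time for constant $k$, and no run in their experiments used more than about $1.8n$ iterations. They ask whether the number of iterations is always polynomial, and they conjecture that finding a local optimum is PLS-hard.

We answer the question negatively and prove the conjecture, already for $k=2$.

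1. Finding a local optimum is PLS-complete, even if every node has at most four candidate parents (Theorem 3.1).
2. From a suitable initial polytree, every improving sequence needs $2^{\Omega(n)}$ steps to reach a local optimum. This remains true if a step may change any fixed number of arcs (Theorem 3.5).
3. `LS-PT` itself starts from the empty polytree. There are instances on which steepest ascent then needs $2^{\Omega(n)}$ iterations, and randomized first improvement needs that many in expectation (Theorem 4.1). These are the two rules tested by Anonymous (2026).

The value $k=2$ is the threshold, since steepest ascent is fast for $k=1$ (Proposition 4.2). The third result cannot hold for all pivot rules, since inserting the parent sets of an optimal polytree one by one takes at most $n$ moves. Our construction also lowers the NP-hardness bound of Anonymous (2026, Theorem 3.4) from $k=4$ to $k=2$.

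These results concern the time to reach a local optimum, not the time to reach a given approximation factor. Our scores are constructed rather than computed from data, and they have $\Theta(n)$ bits. Large numbers are necessary, since integer local scores of at most $W$ allow at most $nW$ improvements.

**Related work.** The closest results concern auctions with submodular bidders. Dobzinski et al. (2015) and Babaioff et al. (2018) showed that finding a locally optimal allocation between two bidders is PLS-hard, and Babichenko et al. (2019) proved an exponential communication bound. There the bidders value bundles of unbounded size. For polytrees this corresponds to unbounded $k$, where even one iteration of `LS-PT` is NP-hard (Anonymous, 2026, Theorem 3.3).

PLS-completeness is also known for Max-Cut of degree five (Elsässer & Tscheuschner, 2011), for constraint problems in which each variable occurs twice (Dumrauf & Monien, 2013), and for independent sets under 3-swaps (Komusiewicz & Morawietz, 2022). Kaznatcheev & Volgering (2026) and Heimann et al. (2026) give recent exponential bounds that hold for all pivot rules. Our setting imposes two further restrictions. A move can only take parents away from other nodes, and the maximum over all stored subsets of a set must itself be submodular.

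We borrow several ideas. Evaluating a circuit through geometrically decreasing weights is standard (Schäffer & Yannakakis, 1991). Our AND and OR gadgets resemble those of constraint logic (Hearn & Demaine, 2005). A guard that tolerates an undetermined input is a form of hazard-free circuit (see Ikenmeyer et al., 2019). Our clocks use the Gray-code path of Klee & Minty (1972) and the classical Johnson counter. A heavy tree that prevents nodes from sharing a parent appears in Anonymous (2026, Theorem 3.4).

## 2 Preliminaries

A star (★) indicates that the proof is in the appendix. We use the encoding of Anonymous (2026). Each of the $n$ nodes $v$ has a subset-closed family of *stored* parent sets of size at most $k$. Their scores $s_v(\cdot)$ are listed, and $s_v(\emptyset)=0$. Any other set receives the largest score of a stored subset. In the problem $\mathrm{PT}^{\mathrm{sm}}_{\leq}$, each resulting function $s_v$ must be monotone and submodular on *all* node sets.

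The *candidates* of $v$ are the nodes occurring in its stored sets. We consider only polytrees $A$ with stored parent sets and write $s(A)$ for the sum of their local scores.

**The algorithm `LS-PT`.** A *move* at $v$ replaces the parent set of $v$ by a stored set. It then deletes a set of other arcs, chosen to lose the least score, so that the result is a polytree. `LS-PT` starts from the empty polytree and applies improving moves until none exists. The result is a *local optimum*.

`LS-PT` tries only *reasonable* sets, which score strictly more than each of their proper subsets. All stored sets in our constructions are reasonable. Hence the deleted set is inclusion-minimal, and for $k=2$ a move changes at most six arcs.

A *pivot rule* chooses among the improving moves. *Steepest ascent* takes one of largest gain. *Randomized first improvement* picks a uniformly random node among those with an improving move and applies the best move at that node.

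> **Local $\mathrm{PT}^{\mathrm{sm}}_{\leq}$**
> *Instance:* An instance of $\mathrm{PT}^{\mathrm{sm}}_{\leq}$.
> *Task:* Find a local optimum of `LS-PT`.

**Complexity of local search.** PLS is the class of local-search problems in which an initial solution, the objective value, and an improving neighbor can be computed in polynomial time. Our problem is in PLS for constant $k$.

In FLIP, we are given a circuit computing a nonnegative integer $F(u)$ from a bit string $u$. We seek a string $u$ for which no single bit flip increases $F$. FLIP is PLS-complete (Johnson et al., 1988).

## 3 Lower Bounds for Submodular Scoring Functions

The basic idea is to separate two tasks. One part of the instance pushes a string of bits through a long sequence of changes. A much heavier part, the *guard*, confines the string to a set of our choice.

**Theorem 3.1.** *For $k=2$, Local $\mathrm{PT}^{\mathrm{sm}}_{\leq}$ is PLS-complete, even if every node has at most four candidates.*

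### 3.1 Guarded Systems

All circuits have fan-in at most two.

**Definition 3.2.** A *guarded system* on strings $x\in\{0,1\}^d$ consists of three circuits.

1. The *target circuit* has inputs $o\in\{0,1\}$ and $x$, and outputs $T_1,\dots,T_d$. Output $T_i$ is reachable only from the inputs $o,x_1,\dots,x_{i-1}$. We require $T_i(0,0^d)=0$ for all $i$.
2. The *guard* $K$ consists of AND and OR gates, and its inputs are the literals $x_i,\neg x_i$. A string $x$ is *accepted* if $K(x)=1$. We require $0^d$ to be accepted. We write $K^i(x)$ for the output when both literals of bit $i$ are set to 0.
3. The *selector* marks at most one index $\sigma(x)$, and we write $\sigma(x)=\bot$ if it marks none. If $x$ is accepted and $\sigma(x)=i$, we require $x_i\ne T_i(1,x)$ and $K^i(x)=1$.

An accepted string $x$ is *terminal* if $\sigma(x)=\bot$. The *size* of the system is $d$ plus the number of gates.

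**Lemma 3.3 (★).** *From a guarded system of size $\mu$, one can compute in polynomial time an instance of $\mathrm{PT}^{\mathrm{sm}}_{\leq}$, a polytree $A_0$, and a list of $d$ arcs. The instance has $k=2$, $\mathcal O(\mu)$ nodes, and at most four candidates per node. Let $x(A)\in\{0,1\}^d$ record which of the listed arcs belong to $A$. Then:*

*(a) $x(A_0)=0^d$, and $x(A)$ is accepted whenever $s(A)\ge s(A_0)$.*

*(b) $x(A)$ is terminal for every local optimum $A$.*

### 3.2 Description of the Construction

**Items and places.** The nodes are *items*, *places*, and *connectors*. Items have no candidates. They are numbered $1,\dots,M$, and "earlier" refers to this numbering. Each item $j$ is a candidate of exactly two places, $\mathrm{on}(j)$ and $\mathrm{off}(j)$. A place stores every set of at most two of its candidates.

List the places in any order. For every two consecutive places, create a connector that has these two candidates and gains $H$ from each, additively. Here $H$ is an integer exceeding the sum of the maximum scores of all places. The arcs into connectors form a tree, the *backbone*.

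In a polytree containing the backbone, no item is a parent of two places. Such polytrees are therefore exactly the *placements*: each item is *on*, *off*, or unplaced, according to which place holds it as a parent, and each place holds at most two items.

**Scores.** Items can have the following roles.

- Some items are *eager*.
- An item $j$ may have *blockers*, which are earlier candidates of $\mathrm{on}(j)$. It is *blocked* if it is on and shares its place with a blocker.
- Some eager items are *controls*. A control $c$ has one *subject*, an earlier non-eager candidate of $\mathrm{off}(c)$. No item is the subject of two controls.

Let $u_j:=100^{M-j}$. For a candidate $j$ of a place $p$, set

$$
s_p(\{j\}):=\begin{cases}
72u_j & \text{if $j$ is eager and } p=\mathrm{on}(j),\\
64u_j+u_c & \text{if $j$ is the subject of $c$ and } p=\mathrm{off}(c),\\
64u_j & \text{otherwise.}
\end{cases}
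$$

A pair $i<j$ scores the sum of its two singleton scores minus a penalty. The penalty is $16u_j$ if $i$ is a blocker of $j$ and $p=\mathrm{on}(j)$. It is $2u_j$ if $i$ is the subject of $j$ and $p=\mathrm{off}(j)$. Otherwise it is 0.

Apart from the backbone, a placement thus has score $\Phi=\sum_j\varphi_ju_j$, where

$$
\begin{aligned}
\varphi_j={}&64\,[j\text{ is placed}]+8\,[j\text{ is eager and on}]-16\,[j\text{ is blocked}]\\
&+[j\text{ is a control whose subject is at }\mathrm{off}(j)]\cdot\bigl(1-2\,[j\text{ is off}]\bigr).
\end{aligned}\tag{1}
$$

Since $0\le\varphi_j\le73$, these are the base-100 *digits* of $\Phi$. Placements are therefore compared lexicographically. Moreover, $\varphi_j$ depends only on the items $1,\dots,j$.

**Gates.** Call $j$ *permitted* if $\mathrm{on}(j)$ holds no blocker of $j$ and at most one item earlier than $j$. An item that is on and not blocked is permitted.

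A gate is represented by one place. This is the off-place of its input items and the on-place of its output items. Inputs are earlier than outputs.

| Gate | Inputs | Outputs | Blockers |
|---|---|---|---|
| COPY | $a$ | $j$ and possibly $j'$ | $a$ blocks each output |
| AND | $a,b$ | $j$ | $a$ and $b$ block $j$ |
| OR | $a,b$ | $j$ | none |
| NOT | $a$ | an auxiliary $j_0$, then $j$ | $a$ blocks $j_0$, and $j_0$ blocks $j$ |

Read on as 1 and off as 0. If the inputs of a COPY, AND, or OR gate are placed, then an output is permitted exactly when the gate evaluates to 1.

We use COPY gates for all fan-out, so each item is an input of at most one gate. An item whose off-place is not otherwise specified gets a private one.

**Part 1: the bits.** Create non-eager items $X_1,\dots,X_d$, each with two places of its own. The listed arcs are $(X_i,\mathrm{on}(X_i))$.

**Part 2: the guard.** Rewrite $K$ with COPY gates so that each literal starts at most one wire. Let the output wire enter a final COPY gate, whose output is an eager item $O$.

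For each wire $e$, create non-eager items $a_e,b_e$ and a place $p_e=\mathrm{off}(a_e)=\mathrm{on}(b_e)$, at which $a_e$ blocks $b_e$. Item $b_e$ is an input of the gate where $e$ ends. If $e$ starts at a gate, then $a_e$ is an output of that gate.

If $e$ starts at the literal $x_i$, set $\mathrm{on}(a_e)=\mathrm{off}(X_i)$. If it starts at $\neg x_i$, set $\mathrm{on}(a_e)=\mathrm{on}(X_i)$. In both cases $X_i$ blocks $a_e$.

The items created so far are *heavy*, and they receive the numbers $1,\dots,h$. The $X_i$ come first, then the pairs $a_e,b_e$ in a topological order of the wires, and finally $O$.

**Part 3: the controls.** For a string $x$, define a value $z_e$ for every wire $e$ of the guard.

- If $x$ is not accepted, all $z_e$ are 0.
- If $x$ is accepted and $\sigma(x)=i$, then $z_e$ is the value of $e$ in the evaluation of $K^i(x)$.
- If $x$ is terminal, then $z_e$ is the value of $e$ in the evaluation of $K(x)$.

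In each case these values respect all gates, and $z_e=1$ on a literal wire only if the literal is true. The output wire has $z_e=1$ exactly when $x$ is accepted. One circuit of size $\mathcal O(\mu)$ computes all $z_e$.

All remaining items are eager. For each $i$, create a *reader* with on-place $\mathrm{on}(X_i)$ and blocker $X_i$. It represents $\neg x_i$. From the readers and $O$, which represents $o$, use the gates above to compute the following *signals*.

| Control | Subject | Off-place | Signal |
|---|---|---|---|
| driver of bit $i$ | $X_i$ | $\mathrm{off}(X_i)$ | $T_i(o,x)$ |
| $\alpha_e$ | $a_e$ | $p_e$ | $z_e$ |
| $\beta_e$ | $b_e$ | $p_e$ | $\neg z_e$ |

Each control is the output of a COPY gate whose input is the negation of its signal.

Number these items topologically, with the driver of each bit before its reader. This is possible because $T_i$ uses only readers of bits smaller than $i$. Each place $p_e$ has four candidates, and all other places have at most three.

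### 3.3 Proof of Theorem 3.1

We first sketch why Lemma 3.3 holds. The digits of the heavy items are all maximal only if these items certify that $x$ is accepted. This gives (a).

For (b), the eager items in a local optimum compute their circuit correctly. A control then attracts its subject if its signal is 0 and repels it if its signal is 1. These weak forces turn the wires on from the inputs forward, and turn them off from the output backward, until they agree with $z$.

This releases the selected bit, and its driver makes a flip profitable. If $x$ is not accepted, all bits are released and are driven to the accepted string $0^d$. Only terminal strings can therefore remain.

It now suffices to show that terminal strings are hard to find.

**Lemma 3.4.** *FLIP reduces in polynomial time to finding a terminal string of a guarded system.*

*Proof.* For an input $u$ of $F$, let $b(u)$ be the new value of the first bit whose flip increases $F$, or 0 if there is no such bit. Put $B(u):=2F(u)+b(u)$. Using the output length of $F$, choose $q$ such that $2^q-1>B(u)$ for all $u$.

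The string is $x=(y,u)$, where $y\in\{0,1\}^q$ is a clock in Gray code. Set

$$\rho_i:=y_1\oplus\dots\oplus y_i,\qquad t:=\sum_{i=1}^q\rho_i2^{q-i}.$$

The target of $y_i$ is $o\oplus y_1\oplus\dots\oplus y_{i-1}$. The target of every bit of $u$ is $\rho_q=t\bmod2$.

Let $C$ be a circuit testing $t\le B(u)$, with negations pushed to the inputs. Define

$$K:=C\vee\bigvee_i\bigl(C|_{x_i=0}\wedge C|_{x_i=1}\bigr).$$

Then $K(x)=C(x)$ for every string $x$. This function accepts the zero string and is not constant, so constants can be eliminated from the circuit. Moreover, $K^i(x)=1$ whenever $x$ is accepted both before and after flipping bit $i$.

If $t<B(u)$, the selector marks $y_i$ for the largest $i$ with $\rho_i=0$. This bit differs from its target at $o=1$. Flipping it increases $t$ by one, so the result is accepted.

If $t=B(u)$ and $u$ has an improving bit, the selector marks the first such bit. Its target is $t\bmod2=b(u)$, which differs from its value. The flip yields $u'$ with $B(u')\ge2F(u)+2>t$, so the result is again accepted.

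In all other cases the selector marks nothing. This is a guarded system, and in every terminal string $u$ solves FLIP. □

Lemmas 3.3(b) and 3.4 prove Theorem 3.1. □

### 3.4 Running-Time Analysis

Our next bound needs no complexity assumption. It covers every pivot rule and also larger neighborhoods.

**Theorem 3.5.** *Fix an integer $r\ge1$. For every $m\ge1$ there is an instance of $\mathrm{PT}^{\mathrm{sm}}_{\leq}$ with $k=2$, $\mathcal O(m)$ nodes, and at most four candidates per node, together with a polytree $A_0$, such that the following holds. Let $A_0,A_1,\dots,A_L$ be polytrees of score at least $s(A_0)$, where consecutive ones differ in at most $r$ arcs and $A_L$ is a local optimum. Then $L\ge2^m/r$.*

The case $r=6$ includes every run of `LS-PT` started at $A_0$. The theorem follows directly from Lemma 3.3 and the next lemma.

**Lemma 3.6.** *Fix $r\ge1$. For every $m\ge1$ there is a guarded system of size $\mathcal O(m)$ with the following property. Every sequence of accepted strings that leads from $0^d$ to a terminal string, changing at most $r$ bits per step, has at least $2^m/r$ steps.*

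*Proof.* We build $m$ cyclic counters, each forced to turn twice as fast as the preceding one. Let $\lambda:=2r+2$. Encode residues modulo $2\lambda$ by

$$\gamma(t):=1^t0^{\lambda-t},\qquad\gamma(\lambda+t):=0^t1^{\lambda-t}\qquad(0\le t<\lambda).$$

Any $\lambda$ consecutive increments flip distinct bits. Hence the Hamming distance of two codewords equals the cyclic distance of their residues.

*Construction.* The string has $m$ blocks of $\lambda$ bits. Put $t_0:=1$. A string is accepted if every block $j$ is a codeword $\gamma(t_j)$ and every *lag*

$$\ell_j:=(2t_{j-1}-t_j)\bmod2\lambda$$

lies in $\{0,1,2\}$. The zero string has lags $2,0,\dots,0$ and is accepted. Each condition involves a constant number of bits. We may therefore take $K$ to be a CNF formula of size $\mathcal O(m)$ without tautological clauses.

The target of block 1 is $\gamma(2o)$. The target of block $j>1$ is $\gamma(2t_{j-1})$ if block $j-1$ is a codeword, and $0^\lambda$ otherwise.

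On an accepted string, the selector finds the largest $j$ with $\ell_j>0$ and marks the bit that increments $t_j$. If all lags vanish, it marks nothing. The target circuit and the selector have size $\mathcal O(m)$.

The increment brings block $j$ closer to its target, so the marked bit differs from its target. It lowers $\ell_j$ by one and, if $j<m$, raises $\ell_{j+1}$ from 0 to 2. Both strings are thus accepted. Consequently every clause has a true literal outside the marked bit $i$, which gives $K^i(x)=1$.

*Length.* For an accepted string, define integers $\hat t_0:=1$ and $\hat t_j:=2\hat t_{j-1}-\ell_j$. Then $\hat t_j\equiv t_j\pmod{2\lambda}$.

Take two accepted strings at Hamming distance at most $r$. We show $|\hat t_j-\hat t'_j|\le r$ by induction on $j$. The bound for $j-1$ gives $|\hat t_j-\hat t'_j|\le2r+2=\lambda$. This difference therefore equals the cyclic distance of $t_j$ and $t'_j$. That is the Hamming distance of the two blocks, which is at most $r$.

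Finally, $\hat t_m=0$ for the zero string and $\hat t_m=2^m$ for a terminal string. □

The guard alone also yields hardness of global optimization.

**Corollary 3.7 (★).** *For $k=2$, $\mathrm{PT}^{\mathrm{sm}}_{\leq}$ is NP-hard. Under the exponential time hypothesis, it has no algorithm with running time $2^{o(n)}$ times a polynomial in the input length.*

## 4 Number of Iterations from the Empty Polytree

Theorem 3.5 prescribes the initial polytree. We now remove this freedom for the two rules tested by Anonymous (2026).

**Theorem 4.1 (★).** *For infinitely many $n$ there is an instance of $\mathrm{PT}^{\mathrm{sm}}_{\leq}$ with $n$ nodes, $k=2$, and at most six candidates per node, on which `LS-PT`, started from the empty polytree, takes*

1. *$2^{\Omega(n)}$ iterations under steepest ascent, however ties are broken, and*
2. *$2^{\Omega(n)}$ iterations in expectation under randomized first improvement.*

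The proof first fills every place with two valuable *plugs*. A chain of additional nodes then removes the plugs one at a time. Each opening is filled by the earliest unplaced item, so the algorithm itself assembles $A_0$.

Nothing similar happens to steepest ascent with one parent per node.

**Proposition 4.2.** *For $k=1$, steepest ascent from the empty polytree stops after at most $n-1$ iterations.*

*Proof.* The score is a sum of arc weights, and `LS-PT` uses only arcs of positive weight. Call an absent arc *addable* if it can be inserted without removing any arc. We show by induction that each iteration inserts a heaviest addable arc.

Suppose this has held so far. The set of addable arcs has only shrunk, so the inserted weights are non-increasing. Consider an absent arc $e$ that is not addable. When it ceased to be addable, all present arcs weighed at least as much as $e$. A move inserting $e$ must delete one of those arcs and hence does not improve the score.

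Thus only addable arcs give improvements, and steepest ascent takes a heaviest one. A polytree has at most $n-1$ arcs. □

## 5 Conclusion

With monotone submodular scores and two parents per node, finding a local optimum of `LS-PT` is as hard as any problem in PLS. Neither a better pivot rule nor moves of a larger constant size give polynomial convergence from every starting point. Both pivot rules used in the experiments can also be exponentially slow from the empty polytree.

An explanation of the small observed iteration counts must therefore use more than submodularity and bounded in-degree. It remains open whether similar lower bounds hold for polytrees with BDeu or BIC scores computed from data.

## AI Use Statement

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked.

## A Additional Material for Section 3

This section proves Lemma 3.3 and Corollary 3.7. The construction has $\mathcal O(\mu)$ nodes and scores of $\mathcal O(\mu)$ bits, so it takes polynomial time.

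### A.1 The Scores Are Submodular

**Lemma A.1.** *All local scores are monotone and submodular, and all stored sets are reasonable.*

*Proof.* This is clear for items and connectors. Let $f=s_p$ for a place $p$. Each penalty is smaller than both singleton scores, so stored sets are reasonable. The extension by maxima is monotone, and non-candidates do not affect it.

It remains to show

$$f(Q+i)+f(Q+j)\ge f(Q+i+j)+f(Q)$$

for each set $Q$ of candidates and distinct candidates $i,j\notin Q$. If the maximum defining $f(Q+i+j)$ is attained by a set omitting $i$ or $j$, this follows from monotonicity. So assume $f(Q+i+j)=f(\{i,j\})$. For $Q=\emptyset$, the inequality holds because penalties are nonnegative.

Otherwise let $a$ be the earliest item of $Q$. Every later item has singleton score at most $0.72u_a$, so $f(Q)\le f(\{a\})+u_a$. Every penalty involving $a$ is at most $16u_a$, and $f(\{a\})\ge64u_a$. Hence

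$$
\begin{aligned}
f(Q+i)+f(Q+j)&\ge f(\{a,i\})+f(\{a,j\})\\
&\ge2f(\{a\})-32u_a+f(\{i\})+f(\{j\})\\
&\ge f(Q)+f(\{i,j\}).\qquad\square
\end{aligned}
$$

### A.2 Proof of Lemma 3.3(a) and Corollary 3.7

Suppose all heavy items are placed and none is blocked. Then every wire item that is on is permitted. Induction along the wires gives

$$b_e\text{ is on}\ \Longrightarrow\ a_e\text{ is on}\ \Longrightarrow\ e\text{ has value 1 in the evaluation of }K(x).\tag{2}$$

Call a placement *certified* if its first $h$ digits have their maximum values $64,\dots,64,72$. Equivalently, all heavy items are placed, none is blocked, and $O$ is on. By (2), the string of a certified placement is accepted.

Conversely, let $x$ be accepted. Place the $X_i$ according to $x$. Put $a_e$ and $b_e$ on if $e$ has value 1 in $K(x)$, and off otherwise. Put $O$ on and leave all other items unplaced.

Each place $p_e$ and each place of a bit then holds at most one item. A COPY or AND place holds only inputs or only outputs. An OR place holds either both inputs, or its output and at most one input. This is therefore a certified placement. Let $A_0$ be this placement for $x=0^d$.

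Now suppose $s(A)\ge s(A_0)$. By the choice of $H$, the polytree $A$ contains the backbone. Its first $h$ digits are lexicographically at least those of $A_0$, so it is certified. This proves Lemma 3.3(a). □

For Corollary 3.7, take a 3-CNF formula as $K$ and build only Parts 1 and 2. By the above, a certified placement exists exactly when the formula is satisfiable. If one exists, every optimal polytree is certified.

The number of nodes is linear in the length of the formula. The running-time bound thus follows from the sparsification lemma, by which the exponential time hypothesis excludes subexponential time in that length (Impagliazzo et al., 2001). □

### A.3 Proof of Lemma 3.3(b)

Every local optimum contains the backbone. Otherwise, give a connector that lacks a parent both of its candidates. Since the backbone is a tree, deleting only item arcs restores acyclicity. The move gains at least $H$ and loses less than $H$.

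A *transfer* moves an item to one of its places and, if that place is full, discards an item held there. A placement is *stable* if no transfer increases $\Phi$. Every local optimum is stable, because the `LS-PT` move with the same new parent set is at least as good as the transfer.

Fix a stable placement with string $x$. We show that $x$ is terminal.

**Claim A.2.**

1. *Every item other than a control is placed and not blocked.*
2. *Every permitted eager item is on.*
3. *Let $c$ be a control that is not permitted. If $\mathrm{off}(c)$ holds the subject of $c$ and no other item except possibly $c$, then $c$ is off.*

*Proof.* Transferring $j$ while discarding at most a later item leaves all digits before $\varphi_j$ unchanged.

1. If $j$ is unplaced or blocked, then $\varphi_j\le56$. By construction, $\mathrm{off}(j)$ has at most one candidate earlier than $j$. We can thus transfer $j$ there, discarding at most a later item, and obtain $\varphi_j=64$.
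2. Since $j$ is permitted, we can transfer it to $\mathrm{on}(j)$, discarding at most a later item. By (1), this raises $\varphi_j$ unless $j$ is already on.
3. Otherwise $c$ is unplaced or blocked, so $\varphi_c\le57$. Transferring it to $\mathrm{off}(c)$ discards nothing and gives $\varphi_c=63$. ■

Thus an eager item other than a control is on if it is permitted, and off otherwise. In particular, each reader shows $\neg x_i$, and each COPY, AND, or OR gate with such outputs is evaluated correctly. In a NOT gate, $j_0$ copies the input, and $j$ is permitted exactly when $j_0$ is off. So NOT gates are correct too.

Consequently, a control with signal 0 is on, and a control with signal 1 is not permitted.

Let $a$ be the subject of a control $c$. Call $a$ *free* if both of the following hold.

- The place of $a$ that does not hold it holds at most one item. Transferring $a$ there makes no item earlier than $c$ blocked, including $a$ itself.
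- If $a$ is at $\mathrm{off}(c)$, then that place holds no item other than $a$ and possibly $c$.

**Claim A.3.** *A free subject is at $\mathrm{off}(c)$ if and only if the signal of its control $c$ is 0.*

*Proof.* Transferring a free subject $a$ discards nothing and lowers no digit before $\varphi_c$.

If the signal is 0, then $c$ is on. If $a$ were not at $\mathrm{off}(c)$, transferring it there would raise $\varphi_c$ by one.

If the signal is 1 and $a$ is at $\mathrm{off}(c)$, then $c$ is off by Claim A.2(3). Transferring $a$ away would raise $\varphi_c$ by one. ■

**Claim A.4.** *If $z_e=1$, then $a_e$ and $b_e$ are on.*

*Proof.* Take the first wire $e$ violating the claim. The control $\beta_e$ has signal 0, so it is not at $p_e$.

Suppose $a_e$ is off. Then $b_e$ is not at $p_e$, since it would be blocked. Consider $\mathrm{on}(a_e)$. If $e$ starts at a literal, the literal is true, so this place holds at most a driver or a reader. If $e$ starts at a gate, all of its inputs with $z$-value 1 are on by the choice of $e$. The place then holds at most the other output for COPY, nothing for AND, and at most one input for OR.

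In every case $a_e$ is free. It is at $p_e=\mathrm{off}(\alpha_e)$ although $\alpha_e$ has signal 1, contradicting Claim A.3.

Hence $a_e$ is on and $b_e$ is off. Now $p_e$ holds at most $\alpha_e$, so $b_e$ is free. Since $\beta_e$ has signal 0, this again contradicts Claim A.3. ■

**Claim A.5.** *If $z_e=0$, then $a_e$ and $b_e$ are off.*

*Proof.* Take the last wire $e$ violating the claim. The control $\alpha_e$ has signal 0, so it is not at $p_e$.

Suppose $b_e$ is on. Then $a_e$ is not at $p_e$. Also, $e$ is not the output wire: otherwise (2) would make $x$ accepted, giving $z_e=1$.

Consider the gate where $e$ ends. If its outgoing wires have $z$-value 0, their items are off by the choice of $e$. Its place then holds at most the other input. Otherwise it is an OR gate whose other input has $z$-value 1. That input is on by Claim A.4, so the place holds only the output, which has no blockers.

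In both cases $b_e$ is free. Since $\beta_e$ has signal 1, this contradicts Claim A.3.

Hence $b_e$ is off and $a_e$ is on. Now $p_e$ holds at most $\beta_e$, so $a_e$ is free. Since $\alpha_e$ has signal 0, this again contradicts Claim A.3. ■

By Claims A.4 and A.5, $O$ is on exactly when $x$ is accepted.

Suppose that every wire starting at a literal of bit $i$ has $z$-value 0. Then the two places of $X_i$ hold nothing but $X_i$, its driver, and its reader. Transferring $X_i$ can block only the reader, which is later than the driver. So $X_i$ is free, and Claim A.3 gives

$$x_i=T_i(o,x).\tag{3}$$

If $x$ is not accepted, then $o=0$ and (3) holds for every $i$. Induction on $i$ gives $x=0^d$. This string is accepted, a contradiction.

Therefore $x$ is accepted and $o=1$. If $\sigma(x)=i$, then (3) holds for this $i$, contrary to Definition 3.2. Hence $x$ is terminal. □

## B Additional Material for Section 4

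### B.1 Proof of Theorem 4.1

**Construction.** Start with the instance of Theorem 3.5 for $r=6$. Let $P$ be its number of places, and let $\pi(i)$ be the place holding the heavy item $i$ in $A_0$. Each place holds at most two items and each $p_e$ holds one, so $h<2P$. Also $h\le Cm$ for an absolute constant $C$. Fix a constant integer $\tau\ge2$ with $(1-2^{-\tau})^C\ge2^{-1/2}$.

Give each place two new candidates, its *plugs*, and again store all sets of at most two candidates. Number the plugs $0,-1,\dots,1-2P$. Plug $j$ has singleton score $64u_j$, its *value*, and incurs no penalties. The proof of Lemma A.1 still applies. List the plugs as $g_1,\dots,g_{2P}$ so that $g_i$ belongs to $\pi(i)$ for all $i\le h$.

Let $\Gamma$ be the largest plug value plus one, and set

$$J:=2P\tau,\qquad\delta:=\frac1{4J},\qquad V_j:=(J+1-j)\Gamma.$$

Add *relay nodes* $w_0,\dots,w_J$. Also add nodes $y_1,\dots,y_J,y^*$, which have no candidates.

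Let $Y_j$ contain $y_{j+1}$ if $j<J$, and contain $g_i$ if $j=i\tau$ with $i\ge1$. Node $w_j$ stores all subsets of $Y_j$, with additive scores. Here $y_{j+1}$ contributes $V_{j+1}+\delta$, and a plug contributes its value plus $\delta$.

For $j\ge1$, node $w_j$ also stores $\{y_j\}$ with score $V_j$, which exceeds the score of $Y_j$. Its score function is then the minimum of $V_j$ and a nonnegative additive function, so it is monotone and submodular. Finally, $w_1$ may add $y^*$ to any of its stored sets for an extra $2\delta$. This preserves submodularity and, since $\tau\ge2$, keeps $k=2$. All stored sets are reasonable.

Build the backbone on the places and relay nodes together, with $H$ exceeding the sum of their maximum scores. The instance has $n=\mathcal O(m)$ nodes. Multiplying all scores by $4J$ would make them integers.

Apart from the backbone, a polytree containing it has score

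$$\sum_{j:\ y_j\text{ is held}}V_j\;+\;\Phi'\;+\;\eta,\qquad0\le\eta\le(J+2P+2)\delta<1.\tag{4}$$

Here $\Phi'$ is a base-100 integer. It has one leading digit for each plug, equal to 64 if any node holds the plug and 0 otherwise. These digits are followed by $\varphi_1,\dots,\varphi_M$.

**Step 1: Filling the places.** Every connector, place, and relay node has a unique stored set of maximum score, its *favorite*. The favorite of a place consists of its two plugs. The favorites of all nodes other than $w_0$ together form a polytree.

Hence, until $w_0$ moves, any other node that is chosen adopts its favorite and has no further improving move. Node $w_0$ always has an improving move, with gain between $\delta$ and $V_1+\delta$: it can take $y_1$, deleting at most the arc $(y_1,w_1)$.

Under steepest ascent, the connectors and $w_1$ move before $w_0$, since their gains are $2H$ and $V_1+2\delta$. After that, the gain of $w_0$ is $\delta$, while every other node yet to move gains at least 1. So $w_0$ moves last. Under the randomized rule, $w_0$ moves last with probability at least $1/n$, by symmetry.

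**Step 2: Assembling $A_0$.** For $j\ge1$, let $\Sigma(j,i)$ be the polytree consisting of the backbone and the following arcs.

- Each of $w_0,\dots,w_{j-1}$ holds its set $Y$, node $w_j$ holds nothing, and later relay nodes hold their favorites. As an exception, $w_1$ always also holds $y^*$.
- Each place holds those of its plugs that no relay node holds.
- Items $1,\dots,i$ are placed as in $A_0$, and items $i+1,\dots,M$ are unplaced.

If $w_0$ moves last in Step 1, we reach $\Sigma(1,0)$. In $\Sigma(j,i)$, the relay nodes hold the first $q:=\lfloor(j-1)/\tau\rfloor$ plugs.

**Claim B.1.** *Suppose $i<h$ and $q\in\{i,i+1\}$. In $\Sigma(j,i)$, the best move of $w_j$ leads to $\Sigma(j+1,i)$ and gains $\delta$ or $2\delta$. If $q=i+1$, the best move of $\pi(i+1)$ leads to $\Sigma(j,i+1)$ and gains at least 1. No other node has an improving move.*

*Proof.* Since $q\le h<2P$, we have $j\le J$. Connectors and the relay nodes after $w_j$ hold their favorites, so they cannot improve.

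For $1\le t\le j$, taking $y_t$ gives $w_t$ the score $V_t$ but costs $w_{t-1}$ the score $V_t+\delta$. Hence the relay nodes before $w_j$ cannot improve. Node $w_j$ gains $\delta$ for each element of $Y_j$ that it takes, so its best move takes all of them.

The digits of all plugs and of items $1,\dots,i$ have their maximum value 64. A move at a place that discards one of these items lowers $\Phi'$, and by (4) it lowers the score.

Every place holds two such items, except that $\pi(i+1)$ holds only one if $q=i+1$. In that case, adding item $i+1$ raises $\varphi_{i+1}$ from 0 to its maximum. Adding any other item leaves this digit at 0. ■

By Claim B.1, steepest ascent always places item $i+1$ as soon as $q=i+1$. It therefore reaches $\Sigma(j,h)$ for some $j$.

Under the randomized rule, each iteration with $q=i+1$ chooses between two nodes. The run leaves the range of Claim B.1 prematurely only if it chooses a relay node $\tau$ times in a row, which has probability $2^{-\tau}$. Including Step 1, it reaches some $\Sigma(j,h)$ with probability at least

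$$\frac{(1-2^{-\tau})^h}{n}\ge\frac{2^{-m/2}}{n}.\tag{5}$$

**Step 3: The remaining run.** In $\Sigma(j,h)$, the string is $0^d$ and every $y_t$ is held. The digits of all plugs and all heavy items are maximal.

Every later polytree has a larger score, so it contains the backbone. By (4), its value of $\Phi'$ is at least as large. Its placement is therefore certified, and its string is accepted.

Consider the local optimum where the run ends. Node $w_0$ holds $y_1$, since otherwise taking it gains at least $\delta$. If $w_{t-1}$ holds $y_t$, then $w_t$ holds all of $Y_t$, since taking a missing element gains at least $\delta$. By induction, all plugs are held by relay nodes.

The places thus hold only original items, and these form a stable placement. By Section A.3, its string is terminal.

Each iteration changes at most six arcs. By Lemma 3.6, at least $2^m/6$ iterations follow $\Sigma(j,h)$. This proves the bound for steepest ascent. By (5), the randomized rule takes at least $2^{m/2}/(6n)$ iterations in expectation. Since $n=\mathcal O(m)$, both bounds are $2^{\Omega(n)}$. □
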